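\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}

\begin{document}

\begin{frontmatter}

\title{Global Convergence of Newton's Iteration with Rank Compression: $\phi$-Functions and the ``1/9'' Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Newton's iteration inverts a structured matrix, such as a compressed matrix $\phi$-function, efficiently only if its iterates are truncated to low rank. We prove that, in exact arithmetic, the truncated iteration converges from the trivial starting point $B^*/\|B\|^2$ for every nonsingular matrix $B$ of order $N$, condition number $\kappa$ and structured rank $r$, provided that a logarithmic rank is retained. A rank $O(r\log(N\kappa))$ suffices for quasiseparable matrices compressed in the HODLR format, and $O(r\log N\log 2\kappa)$ suffices for Toeplitz-like matrices. Logarithms cannot be avoided. The rank $c\log N$ fails for some Toeplitz-like matrices with bounded $r$ and $\kappa$. For positive definite quasiseparable matrices, with a suitably small multiple of the identity as starting point and HODLR compression every $s$ steps, the threshold is governed by the constant $\Lambda=9.28902\ldots$ of the ``1/9'' problem. As $\kappa\to\infty$ with $N=\kappa^{o(1)}$ and fixed $r\ge2$, $s$ and $\epsilon>0$, the rank $(1+1/s+\epsilon)\,r\log_\Lambda\kappa$ always suffices, whereas the rank $(1-\epsilon)(r-1)\log_\Lambda\kappa$ can give divergence. The reason is that the Newton iterates are themselves discrete $\phi_1$-functions.
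\end{abstract}

\end{frontmatter}

\section{Introduction}

Recovering a source term in a linear evolution equation from final or averaged data leads to the inversion of the matrices $\phi_\ell(A)=\sum_{j\ge0}A^j/(j+\ell)!$. Gemignani \cite{G} proposed to invert $B=\phi_{\ell+1}(A)$ by Newton's iteration
\begin{equation}\label{newton}
X_{k+1}=\cN(X_k)=2X_k-X_kBX_k .
\end{equation}
He proved convergence from $X_0=\phi_\ell(A)^{-1}$ when the spectrum of $A$ lies in the strip $|\Im z|\le\pi/2$. For large structured matrices he runs \eqref{newton} in a compressed format, and he observes in an experiment that the ranks remain moderate. The convergence result concerns the uncompressed iteration, whose ranks can double at each step. One would like to know whether the compressed iteration converges, which rank it needs, and whether the special starting point and the strip can be dispensed with.

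These questions are older than their application to $\phi$-functions. Compression was introduced into Newton's iteration by Pan \cite{P92} for Toeplitz-like matrices. The convergence theorems in \cite{Pan,PRW}, and the general one of Hackbusch, Khoromskij and Tyrtyshnikov \cite{HKT}, are local. They use that an iterate is compressible because it is close to the structured matrix $B^{-1}$. From a trivial starting point, however, the iteration spends a number of steps proportional to $\log\kappa$ far from $B^{-1}$, where $\kappa$ is the condition number. Experiments indicate that numerical ranks stay small during this phase \cite{BM}, and that even drastic truncation is often harmless \cite{PVWC}. The guarantees that we know for a distant starting point change the algorithm, by following a homotopy of matrices \cite{Pan,PKRK}.

Here we analyze the whole trajectory of the plain iteration \eqref{newton} with truncation to a fixed rank, in exact arithmetic. Let $N$ be the order of $B$ and $r$ its quasiseparable or displacement rank.
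\begin{enumerate}
\item {\tt Global convergence.} The compressed iteration started from $B^*/\|B\|^2$ converges for every nonsingular $B$ if a logarithmic rank is retained (Theorem~\ref{global}). A rank $O(r\log(N\kappa))$ suffices in the hierarchically off-diagonal low-rank (HODLR) format, and $O(r\log N\log2\kappa)$ suffices for Toeplitz-like matrices. A similar bound holds for hierarchically semiseparable (HSS) matrices. Quadratic convergence sets in after $2\log_2\kappa+\log_2\ln(N\kappa)+O(1)$ steps.
\item {\tt The critical rank.} Let $B$ be positive definite and quasiseparable, and let HODLR compression be applied every $s$ steps. Fix $r\ge2$, $s$ and $\epsilon>0$, and start from $\alpha I/\|B\|$ with a small constant $\alpha=\alpha(\epsilon)$. As $\kappa\to\infty$ with $N=\kappa^{o(1)}$, the rank
\[
\Big(1+\frac1s+\epsilon\Big)\,r\,\frac{\log\kappa}{\log\Lambda},\qquad \Lambda=9.28902\ldots,
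\]
always suffices (Theorem~\ref{sharp}). With the rank $(1-\epsilon)(r-1)\log\kappa/\log\Lambda$ the iterates can be unbounded (Theorem~\ref{diverge}). Thus, for large $r$ and $s$, each factor $\Lambda$ in the condition number costs about $r$ in the rank.
\item {\tt Toeplitz-like matrices need $\log N$.} There are matrices of the form Toeplitz plus rank two, with $\kappa\le8$, for which the iteration started from $B^*/\|B\|^2$ fails when the displacement is truncated at each step to any fixed rank below $c\log N$ (Theorem~\ref{toeplitz}). For bounded $r$ and $\kappa$ this matches the first result.
\end{enumerate}

The starting observation is that the two subjects of \cite{G} are linked more closely than by an application. The Newton iterates for \emph{any} matrix are, up to a discretization, values of the function $\phi_1$. Their ranks are therefore controlled by the rational approximation of $\phi_1$ on a half-line, whose rate was found by Stahl and Schmelzer \cite{SS}, following the solution of the ``1/9'' problem by Gonchar and Rakhmanov \cite{GR}. Bounding structured ranks by rational approximation is an established technique. It has been used for the Toeplitz matrix exponential \cite{KL}, for functions of quasiseparable matrices \cite{MR}, and for the iterates of cyclic reduction \cite{BMR}. Our results concern the behavior of Newton's iteration, and we do not claim a lower operation count than that of direct structured solvers such as those in \cite{BKW}.

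Section~\ref{prel} collects the tools and the compression schemes. Section~\ref{ranks} determines the numerical ranks of the exact iterates. Section~\ref{conv} proves convergence of the compressed iteration and applies it to matrix $\phi$-functions. Section~\ref{examples} constructs the examples of failure, and Section~\ref{concl} lists what remains open.

\section{Preliminaries}\label{prel}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Throughout, $N\ge2$ and $r\ge1$. The letters $c,C$ denote positive constants that may change from line to line. Let $\cR_n$ be the set of real rational functions whose numerator and denominator have degree at most $n$, and put
\[
\varphi(y)=\phi_1(-y)=\frac{1-e^{-y}}{y},\qquad 
\mathcal E_n=\inf_{g\in\cR_n}\ \sup_{y\ge0}|\varphi(y)-g(y)|.
\]
We rely on two published theorems. The first \cite{SS} is
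\begin{equation}\label{halphen}
\lim_{n\to\infty}\mathcal E_n^{1/n}=\Lambda^{-1},\qquad\Lambda=9.28902\ldots
\end{equation}
The second is the theorem of Adamjan, Arov and Krein \cite{AAK}, \cite[Ch.~4]{Pe}. For a compact Hankel operator $H$ on $\ell^2$ there is a unique bounded Hankel operator $[v_{i+j}]_{i,j\ge0}$ of rank at most $n$ at distance $\sigma_{n+1}(H)$ from $H$. By uniqueness it is real if $H$ is real. By Kronecker's theorem $\sum_{j\ge0}v_jw^{j+1}$ then belongs to $\cR_n$ and has no poles in $|w|\le1$.

Let $S$ be the tridiagonal matrix of order $N$ with zero diagonal and off-diagonal entries $1/2$. If $p$ is a polynomial of degree at most $N$ and $p((w+w^{-1})/2)=\sum_jc_jw^j$, then diagonalization by the sine transform gives
\begin{equation}\label{images}
p(S)_{ij}=c_{i-j}-c_{i+j}-c_{2N+2-i-j},\qquad 1\le i,j\le N .
\end{equation}

We scale $B$ so that $\|B\|\le1$ and, unless stated otherwise, let $\kappa\ge\|B^{-1}\|$. For $\|B\|=1$ one can take the condition number. We consider two starting points for \eqref{newton}:
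\begin{itemize}
\item[(P)] $B$ is Hermitian positive definite, $X_0=I$, and we set $a=1$;
\item[(G)] $B$ is any nonsingular matrix, $X_0=B^*$, and we set $a=2$.
\end{itemize}
Each step squares the residuals $I-X_kB$ and $I-BX_k$. Hence both have norm at most $\exp(-2^k/\kappa^a)$, and
\begin{equation}\label{ft}
X_k=f_{2^k}(X_0B)X_0,\qquad f_t(x)=\sum_{j=0}^{t-1}(1-x)^j=\frac{1-(1-x)^t}{x}.
\end{equation}
The classical inequality $0\le e^{-y}-(1-y/t)^t\le y^2e^{-y}/t$ shows that $f_t$ is a discrete $\phi_1$-function:
\begin{equation}\label{discrete}
|f_t(y/t)-t\varphi(y)|\le1,\qquad 0\le y\le t .
\end{equation}

Structure is measured by one of two ranks. The quasiseparable rank $\nu_q(X)$ is the largest rank of a submatrix lying strictly below or strictly above the diagonal. For the second, let $Z_\pm$ be the down-shift matrix with the entry $\pm1$ in the upper right corner, and set $\nu_d(X)=\rank(Z_+X-XZ_+)$. This is at most $2$ for a Toeplitz matrix, and it differs by at most one from the rank of the displacement $\nabla X=Z_+X-XZ_-$. Either rank $\nu$ vanishes on multiples of $I$ and satisfies \cite{EGH,Pan}
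\[
\nu(X+Y),\ \nu(XY)\le\nu(X)+\nu(Y),\qquad \nu(X^{-1})=\nu(X^*)=\nu(X).
\]
A function in $\cR_n$ is a constant times a product of at most $n$ M\"obius factors. Therefore
\begin{equation}\label{degree}
\nu(g(X))\le n\,\nu(X)\quad\text{if $g\in\cR_n$ has no pole in the spectrum of $X$.}
\end{equation}

Let $\|\cdot\|_\circ$ be the spectral or the Frobenius norm, and let $\gamma\ge1$. We call a map $\cT$ an \emph{$(m,\gamma)$-compression} if
\begin{equation}\label{quasi}
\|X-\cT X\|_\circ\le\gamma\|X-Y\|_\circ\quad\text{for all $X$ and all $Y$ with $\nu(Y)\le m$.}
\end{equation}
The following schemes have this property. In the first two, $\nu=\nu_q$ and the indices are split into intervals along a binary tree of depth $h\ge1$.
\begin{enumerate}
\item {\tt HODLR compression.} Each block that couples two sibling intervals is replaced by its singular value decomposition (SVD) truncated to rank $m$. The blocks are disjoint, so $\gamma=1$ in the Frobenius norm. The blocks of one level occupy disjoint rows and columns, so $\gamma=h$ in the spectral norm.
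\item {\tt HSS compression.} For each interval $\mathcal I$, parents first, the block row in position $(\mathcal I,\mathcal I^c)$ is projected onto the $2m$ leading left singular vectors of the original block $X(\mathcal I,\mathcal I^c)$. Block columns are treated likewise. As in \cite{Gr}, these are orthogonal projections for the Frobenius inner product, so the squared error is at most the sum of the individual squared errors. Since $\rank Y(\mathcal I,\mathcal I^c)\le2m$, and similarly for columns, we get $\gamma=\sqrt{2h}$ in the Frobenius norm.
\item {\tt Displacement compression.} The SVD of $\nabla X$ is truncated to rank $m+1$. We have $\|\nabla X\|\le2\|X\|$, and telescoping gives
\begin{equation}\label{invdisp}
2X=\sum_{j=0}^{N-1}Z_+^{N-1-j}(\nabla X)Z_-^{j}.
\end{equation}
Hence \eqref{quasi} holds for $\nu=\nu_d$, with $\gamma=N$ in the spectral norm.
\end{enumerate}

\section{Numerical Ranks of the Newton Iterates}\label{ranks}

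By \eqref{ft} and \eqref{degree} we need rational approximations of $f_t$ whose degree does not grow with $t$. A first one comes from the reciprocal of a truncated series, in the manner of \cite{CMV,NR}.

If $t\le n$, then $f_t\in\cR_n$. Otherwise put $y=x/(1-x)$ and
\[
q(y)=\sum_{j=0}^n\binom tjy^j,\qquad g(x)=\frac{1-1/q(y)}{x}.
\]
The function $g$ belongs to $\cR_n$ and has no poles in $[0,1]$. Since $(1-x)^t=(1+y)^{-t}$, for $0<x<1$ we have
\[
f_t(x)-g(x)=\frac{(1+1/y)\sum_{j>n}\binom tjy^j}{q(y)(1+y)^t}.
\]
Let $\Sigma=\sum_{j\ge n}\binom tjy^j$. From $\binom t{j+1}\le\frac t{n+1}\binom tj$ for $j\ge n$, the numerator is at most $2t\Sigma/(n+1)$. In the denominator keep only the term of $q$ of degree $i=\lfloor n/2\rfloor$, and use
\[
\binom ti\binom t{j-i}\ge\binom tj\binom ji\ge\binom tj\frac{2^n}{n+1},\qquad j\ge n .
\]
The denominator is thus at least $2^n\Sigma/(n+1)$, and $|f_t-g|\le2^{1-n}t$ on $[0,1]$. Taking $Y=g(X_0B)X_0$ proves the following.

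\begin{proposition}\label{easy}
Let $\nu(B)\le r$. For all $k\ge0$ and $n\ge1$ there is a matrix $Y$ with $\|X_k-Y\|\le2^{k+1-n}$, such that $\nu(Y)\le nr$ in case {\rm(P)} and $\nu(Y)\le(2n+1)r$ in case {\rm(G)}. If $2^k\le n$ one can take $Y=X_k$.
\end{proposition}

\subsection{The Exact Rate of Decay}

Nakatsukasa and Trefethen \cite{NT} showed that $\Lambda$ governs the rational approximation of $x^t$ when first $t$ and then the degree tend to infinity. We need a bound that is uniform in $t$, and we obtain it on a shorter interval.

Fix $0<\delta<1$. Choose $P\ge40$ with $(20/P)^\delta\le e^{-4}$, and set $Q=P^2/\delta$, $\alpha=e^{-4}/Q$ and $d=\lceil\delta n\rceil$. If $t<Qn$, then $|f_t(x)|/t\le e^n$ for complex $|x|\le1/Q$. The Taylor polynomial of degree $n$ therefore approximates $f_t/t$ on $[0,\alpha]$ with error at most $e^{-3n}$.

Now let $t\ge Qn$ and $y=tx$. Then
\[
\frac{f_t(x)}t=\frac{1-e^{-y}u}{y},\qquad u=e^y(1-y/t)^t .
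\]
We regard $u$ as a function of $w=y/(y+Pn)$. For complex $|w|\le1/2$ we have $|y|\le Pn\le t/2$, so $|u|\le\exp(|y|^2/t)\le e^{\delta n}$. Let $v$ be the Taylor polynomial of $u$ of degree $d$ in $w$. It equals $1$ at $y=0$, and Cauchy's estimates give $|v|\le2^{d+1}e^{\delta n}\le4e^{2\delta n}$ for all $y\ge0$. For $0<y\le10n$ they also give
\[
\frac{|u-v|}{y}\le\frac{2e^{\delta n}(2w)^{d+1}}{y}\le e^{\delta n}(20/P)^d\le e^{-3n}.
\]
For $10n\le y\le t$ we have $0\le u\le1$, and hence $e^{-y}|u-v|/y\le e^{-3n}$. So on all of $[0,1]$ the function $f_t/t$ is within $e^{-3n}$ of
\[
\frac{1-e^{-y}v}{y}=\varphi(y)\,v+\frac{1-v}{y}.
\]
Replacing $\varphi$ by a best approximant from $\cR_n$ produces a function in $\cR_{n+d}$ and adds an error of at most $4e^{2\delta n}\mathcal E_n$.

By \eqref{halphen}, in both cases $f_t/t$ is approximated on $[0,\alpha]$ from $\cR_{n+\lceil\delta n\rceil}$ with error at most $Ce^{3\delta n}\Lambda^{-n}$, where $C$ depends only on $\delta$. Since $\delta$ is arbitrary, we obtain the next result after renaming the degree.

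\begin{proposition}\label{rate}
For every $\lambda\in(1,\Lambda)$ there are $\alpha\in(0,1]$ and $C$ with the following property. In case {\rm(P)}, if $\|B\|\le\alpha$ and $\nu(B)\le r$, then for all $k\ge0$ and $n\ge1$ there is a matrix $Y$ with $\nu(Y)\le nr$ and $\|X_k-Y\|\le C2^k\lambda^{-n}$.
\end{proposition}

To see that $\Lambda$ cannot be increased, we turn an off-diagonal block into a Hankel matrix. The transplantation to the unit circle is that of the Carath\'eodory--Fej\'er method \cite{TG}. Given $n$, let $M$ be the power of two in $[n^3,2n^3)$, take $S$ of order $2M$, and define
\begin{equation}\label{J}
J=(I-S)(I+S)^{-1}.
\end{equation}
Then $\nu_q(J)\le1$. The eigenvalues of $J$ are $\tan^2(j\pi/(4M+2))$, $1\le j\le2M$. They lie in $[(2M)^{-2},(2M)^2]$, and $\|J\|\ge1$.

Expand $G(\vartheta)=\varphi(\tan^2(\vartheta/2))=c_0+2\sum_{j\ge1}c_j\cos j\vartheta$. This periodic function is analytic except at $\vartheta=\pi$, near which it equals $z^2-z^2e^{-1/z^2}$ with $z=\cot(\vartheta/2)$. On a disc of radius $c|\vartheta-\pi|$ around a real $\vartheta$ near $\pi$, the second term is at most $C\exp(-c|\vartheta-\pi|^{-2})$ in modulus. Cauchy's estimates give $|G^{(k)}|\le C^{k+1}(k!)^2$, and integration by parts gives $|c_j|\le Ce^{-c\sqrt j}$. Consequently
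\[
\eta:=2\sum_{j>M}|c_j|\le Ce^{-cn^{3/2}} .
\]
Put $c_j'=c_j$ for $j\le M$ and $c'_j=0$ otherwise. By \eqref{images}, the lower left $M\times M$ block of $\varphi(J)$, with its columns reversed, is within $\eta$ of the Hankel matrix $H=[c'_{i+j+1}]_{i,j=0}^{M-1}$.

Let $\varrho=M/(M+1)$ and $D=\diag(\varrho^{-i})_{i=0}^{M-1}$, so that $\|D\|\le e$. The matrix $DHD$, padded with zeros, is a Hankel operator. The theorem of Adamjan, Arov and Krein provides real numbers $v_j$ such that
\[
|c'_{j+1}-\varrho^jv_j|\le e^2\varrho^j\sigma_{n+1}(H),\qquad W(w)=\sum_{j\ge0}\varrho^jv_jw^{j+1}\in\cR_n .
\]
Over a common denominator, $c_0+W(e^{i\vartheta})+W(e^{-i\vartheta})$ is a quotient of two cosine polynomials of degree at most $n$. It therefore belongs to $\cR_n$ as a function of $y=\tan^2(\vartheta/2)$. Comparing its Fourier coefficients with those of $G$ yields
\[
\mathcal E_n\le2e^2(M+1)\,\sigma_{n+1}(H)+\eta .
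\]
In view of \eqref{halphen} we have proved the following.

\begin{proposition}\label{lower}
For every $\mu>\Lambda$ and all sufficiently large $n$, the lower left $M\times M$ block of $\varphi(J)$ has at least $n+1$ singular values larger than $\mu^{-n}$.
\end{proposition}

By \eqref{discrete}, the matrices $B=2^{-k}J\otimes I_r$ with large $k$ show that Proposition~\ref{rate} is false for $\nu=\nu_q$ and every $\lambda>\Lambda$.

The compressibility is a property of the plain iteration, and it is lost under the Chebyshev acceleration of \cite{PS}. Take $B=\frac12(1+\kappa^{-1})I-\frac12(1-\kappa^{-1})S$ with $N$ even. The accelerated residual is $\mathsf T_t(S)/\mathsf T_t(\frac{\kappa+1}{\kappa-1})$, where $\mathsf T_t$ is the Chebyshev polynomial of degree $t=2^k$. If $2t\le\min(\sqrt\kappa,N)$, the denominator is less than $2$, and by \eqref{images} the residual has an off-diagonal block with $t$ singular values above $1/4$. Every matrix within $1/4$ of the accelerated iterate then has $\nu_q\ge t-1$, which can be of order $\sqrt\kappa$.

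\section{Newton's Iteration with Compression}\label{conv}

Let $\nu(B)\le r\le m$, let $\cT$ be an $(m,\gamma)$-compression, and fix an integer $s\ge1$. The compressed iteration is
\begin{equation}\label{compressed}
\widetilde X_0=X_0,\qquad 
\widetilde X_k=\begin{cases}\cT\cN(\widetilde X_{k-1})&\text{if $s$ divides $k$,}\\ \cN(\widetilde X_{k-1})&\text{otherwise.}\end{cases}
\end{equation}
The usual algorithm has $s=1$. For larger $s$ the ranks grow between two compressions. Set $\Gamma=1+\gamma$, $\omega=\|I\|_\circ\in\{1,\sqrt N\}$ and
\[
\tau=\ln(4\Gamma\omega\kappa),\qquad L=\lceil a\log_2\kappa\rceil,\qquad K=L+\lceil\log_2\tau\rceil .
\]
We compare $\widetilde X_k$ with the exact iterate $X_k$ up to step $K$, and with $B^{-1}$ afterwards.

Suppose that each $X_k$, $k\le K$, is within $2^k\varepsilon$ of a matrix with $\nu\le m$, in the norm $\|\cdot\|_\circ$. Let $k_0\le K$ be such that $\widetilde X_k=X_k$ for $k\le k_0$; the choice $k_0=0$ is always possible. Assume that
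\begin{equation}\label{condition}
8K\,2^K\,\Gamma^{\,2+(K-k_0)/s}\,\varepsilon\le1 .
\end{equation}
Write $e_k=\|\widetilde X_k-X_k\|_\circ$. The identity
\begin{equation}\label{error}
\cN(X_k+E)-X_{k+1}=(I-X_kB)E+E(I-BX_k)-EBE
\end{equation}
shows that a Newton step turns the error $e_k$ into at most $(2+e_k)e_k$. By \eqref{quasi}, a compression at step $k$ turns an error $e'$ into at most $\Gamma e'+\gamma2^k\varepsilon$. Hence the quantity $2^{-k}e_k+\varepsilon$ is multiplied by at most $1+e_k/2$ in a Newton step and by at most $\Gamma$ in a compression. There are at most $1+(K-k_0)/s$ compressions in the steps $k_0+1,\dots,K$. As long as the earlier errors are at most $1/K$, the product of the factors $1+e_j/2$ is less than $2$. By induction and \eqref{condition},
\[
e_k\le2^{k+1}\Gamma^{\,1+(K-k_0)/s}\varepsilon\le\frac1{4K\Gamma},\qquad k\le K .
\]
Moreover $\|X_K-B^{-1}\|_\circ\le\omega\kappa\exp(-2^K/\kappa^a)\le1/(4\Gamma)$. So $F_k=\widetilde X_k-B^{-1}$ satisfies $\Gamma\|F_K\|_\circ\le1/2$.

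From here the local argument of \cite{PRW,HKT} applies. We have $\cN(B^{-1}+F)=B^{-1}-FBF$ and $\nu(B^{-1})\le m$. Therefore $\|F_{k+1}\|_\circ\le\Gamma\|F_k\|_\circ^2$, and
\begin{equation}\label{quadratic}
\|\widetilde X_{K+j}-B^{-1}\|_\circ\le2^{-2^j},\qquad j\ge0 .
\end{equation}

It remains to satisfy \eqref{condition}. Proposition~\ref{easy} allows $\varepsilon=2^{1-n}\omega$. If $n\ge2\tau$, it also shows that $\nu(X_k)\le m$ for $k\le\lceil\log_2\tau\rceil$. By \eqref{quasi} these iterates are not changed by $\cT$, so we can take $K-k_0=L$. This gives our first main result.

\begin{theorem}\label{global}
Let $\|B\|\le1$, $\|B^{-1}\|\le\kappa$ and $\nu(B)\le r$, and let $n$ be an integer with
\[
n\ge\max\{2\tau,\ K+\log_2(16\omega K)+(2+L/s)\log_2\Gamma\}.
\]
Suppose that $m\ge nr$ in case {\rm(P)} and $m\ge(2n+1)r$ in case {\rm(G)}. Then, for every $(m,\gamma)$-compression, the iteration \eqref{compressed} converges to $B^{-1}$ and satisfies \eqref{quadratic}. In particular, a rank $m=O\big(r(\log\omega+\log2\kappa\,\log\Gamma)\big)$ suffices for every $s\ge1$.
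\end{theorem}

Table~\ref{tab} specializes the bound. In each case $K\le a\log_2\kappa+\log_2\ln(N\kappa)+O(1)$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
Compression & Norm & $\gamma$ & Sufficient rank\\ \hline
HODLR & Frobenius & $1$ & $O(r\log(N\kappa))$\\ \hline
HODLR & spectral & $h$ & $O(r\log2\kappa\,\log2h)$\\ \hline
HSS & Frobenius & $\sqrt{2h}$ & $O(r\log N+r\log2\kappa\,\log2h)$\\ \hline
Displacement & spectral & $N$ & $O(r\log N\log2\kappa)$\\ \hline
\end{tabular}
\end{center}
\caption{Ranks that guarantee global convergence. For a balanced tree $h=O(\log N)$.\label{tab}}
\end{table}

For the sharp constant, let $B$ be positive definite with condition number $\kappa$. We use HODLR compression in the Frobenius norm, so that $\Gamma=2$. Given $1<\lambda<\Lambda$, apply Proposition~\ref{rate} with some $\lambda'\in(\lambda,\Lambda)$, and scale $B$ so that $\|B\|=\alpha$. The argument above applies with $\kappa/\alpha$ in place of $\kappa$, with $k_0=0$ and with $\varepsilon=C\sqrt N\lambda'^{-\lfloor m/r\rfloor}$. Since $2^K\le4\tau\kappa/\alpha$ and $K=O(\tau)$, condition \eqref{condition} holds if
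\[
\lambda'^{\,m/r}\ge C\sqrt N\,\kappa^{1+1/s}\ln^3(N\kappa).
\]
Passing from $\lambda'$ to $\lambda$ absorbs the logarithm, and a large enough $C$ ensures $m\ge r$.

\begin{theorem}\label{sharp}
For every $\lambda\in(1,\Lambda)$ there are $\alpha\in(0,1]$ and $C$, depending only on $\lambda$, with the following property. Let $B$ be Hermitian positive definite of order $N$ and condition number $\kappa$, with $\nu_q(B)\le r$. If
\[
\lambda^{m/r}\ge C\sqrt N\,\kappa^{1+1/s},
\]
then Newton's iteration started from $\alpha I/\|B\|$, with HODLR compression to rank $m$ on any tree every $s$ steps, converges quadratically to $B^{-1}$.
\end{theorem}

\subsection{Application to Matrix $\phi$-Functions}

Let $A$ be any matrix such that $\Phi=\phi_\ell(A)$ is nonsingular. Let $B$ be a compressed version of $\Phi$ with $\nu(B)\le r$ and $\|B-\Phi\|\le\eta/\|\Phi^{-1}\|$, where $\eta\le1/2$. The Neumann series gives
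\[
\|B^{-1}-\Phi^{-1}\|\le2\eta\|\Phi^{-1}\|,\qquad \|B\|\,\|B^{-1}\|\le3\|\Phi\|\,\|\Phi^{-1}\|.
\]
Theorem~\ref{global}, applied to $B/\|B\|$, thus shows that the compressed iteration computes $\phi_\ell(A)^{-1}$ up to the relative error $2\eta$. It needs no strip condition and no inverse of lower order. If $A$ is Hermitian negative semidefinite and $\ell\ge1$, the condition number of $\Phi$ is at most $1+\|A\|$. Indeed, for $y\ge0$,
\[
1\ge\ell!\,\phi_\ell(-y)=\int_0^1e^{-y(1-\theta^{1/\ell})}\,d\theta\ge\varphi(y)\ge\frac1{1+y}.
\]

\section{Examples of Failure}\label{examples}

Both examples are direct sums. One summand generates many singular values. These crowd out a small singular value of another summand, on which convergence depends.

We take the SVD of a direct sum to be the union of the SVDs of its summands, and we truncate mirror blocks of a symmetric matrix alike. This convention matters only if the last retained singular value equals the first discarded one.

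\subsection{Quasiseparable Matrices}

Fix $r\ge2$, $s\ge1$, $\alpha\in(0,1]$ and $\Lambda<\mu_1<\mu_2<\mu$. For large $m$ put $n=\lfloor(m-1)/(r-1)\rfloor$, so that
\[
(r-1)n+1\le m\le(r-1)(n+1).
\]
Let $J$ and $M$ be as in \eqref{J}. In this subsection $K$ is the least multiple of $s$ with $t:=2^K\ge\mu_2^n$.

Take the complete binary tree with $2M$ leaves of $r+1$ indices each, so that $N=2M(r+1)$. The matrix $B$ is the direct sum of the following parts.
\begin{itemize}
\item The $r-1$ inner indices of all the leaves carry the \emph{slow part} $B_0=t^{-1}J\otimes I_{r-1}$.
\item The last index of each leaf and the first index of the next one carry a \emph{link}
\[
B_1=\frac\alpha7\begin{bmatrix}4&3\\3&4\end{bmatrix},
\]
whose eigenvalues are $\alpha$ and $\alpha/7$.
\item The two remaining indices carry the diagonal entry $\alpha$.
\end{itemize}
Then $\nu_q(B)\le r$. For large $m$ we have $\|B\|=\alpha$ and $N\le m^4$, and the condition number is at most $4M^2t\le\mu^n$. We run \eqref{compressed} from $X_0=I$ with HODLR compression to rank $m$.

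The iterates remain symmetric direct sums of the same shape. Each compressed block contains exactly one off-diagonal entry of a link. A compression either keeps this entry or deletes it, and in the second case we say that the link is \emph{cut}. Until it is cut, a link follows the exact iteration. At a step $k\ge1$ its off-diagonal entry then has modulus
\begin{equation}\label{link}
\tfrac12\big(f_{2^k}(\alpha/7)-f_{2^k}(\alpha)\big)\in[3\alpha/7,\ 3/\alpha],
\end{equation}
and its two equal diagonal entries tend to $4/\alpha$ as $k\to\infty$. Let $e_k$ be the Frobenius distance between the slow part of $\widetilde X_k$ and $f_{2^k}(B_0)$. By \eqref{error}, a Newton step multiplies this distance by at most $3$ as long as $e_k\|B_0\|\le1$.

\emph{No link is cut early.} Let $k_*$ be the last index with $2^{k_*}\|B_0\|\le1/(2\mu_2)$. Since $1\le\|J\|\le4M^2$, we have $0<K-k_*=O(\log n)$, and so $k_*\to\infty$ with $m$. For $k\le k_*$, the Taylor polynomial of $f_{2^k}$ of degree $n$, evaluated at $B_0$, differs from $f_{2^k}(B_0)$ in the Frobenius norm by at most
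\[
d_k=\sqrt N\,2^k(2^k\|B_0\|)^{n+1}.
\]
Note that $d_{k+1}=2^{n+2}d_k$ and $d_{k_*}\le\sqrt N\,t\,(2\mu_2)^{-n-1}\to0$. Suppose that $k<k_*$, that $e_k\le2d_k$ and that no link has been cut. Replacing the slow part of $\cN(\widetilde X_k)$ by the Taylor polynomial gives a matrix with $\nu_q\le(r-1)n+1\le m$. By \eqref{quasi}, a compression therefore changes $\cN(\widetilde X_k)$ by at most $3e_k+d_{k+1}$. For large $m$ this is less than $3\alpha/7$, so by \eqref{link} no link is cut. Also $e_{k+1}\le6e_k+d_{k+1}\le2d_{k+1}$. By induction, no link is cut up to step $k_*$, and $e_{k_*}\le1$.

\emph{Some link is cut by step $K$.} Suppose not. Then every singular value discarded up to step $K$ is at most $3/\alpha$, because the link in the same block is retained. A compression thus changes each entry by at most $3/\alpha$, and
\[
e_{k+1}\le3e_k+3N/\alpha,\qquad k_*\le k<K .
\]
There are only $O(\log n)$ such steps, so all these errors are at most $n^{O(1)}$. The requirement $e_k\|B_0\|\le1$ is met at each of them, because $\|B_0\|$ is exponentially small in $n$. By \eqref{discrete}, the slow part of $\cN(\widetilde X_{K-1})$ is then within $n^{O(1)}$ of $t\varphi(J)\otimes I_{r-1}$. By Proposition~\ref{lower}, its block at the top level of the tree has at least $(r-1)(n+1)\ge m$ singular values larger than
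\[
(\mu_2/\mu_1)^n-n^{O(1)}>3/\alpha .
\]
The compression at step $K$ must therefore cut the central link, which is a contradiction.

\emph{The cut causes divergence.} The first cut occurs after step $k_*$. For large $m$ it therefore leaves the block $xI_2$ with $x>7/(2\alpha)$ in the position of that link. After the next Newton step this block has trace $4x-8\alpha x^2/7<0$. For symmetric $Y$ we have $\tr(2Y-YB_1Y)\le2\tr Y$, and compression does not change the diagonal. Hence the trace of the block tends to $-\infty$. We have proved the following counterpart of Theorem~\ref{sharp}.

\begin{theorem}\label{diverge}
Fix $\mu>\Lambda$, $r\ge2$, $s\ge1$ and $\alpha\in(0,1]$. For every sufficiently large $m$ there is a real symmetric positive definite matrix $B$ of order $N\le m^4$, with $\nu_q(B)\le r$ and condition number at most $\mu^{m/(r-1)}$, with the following property. Newton's iteration started from $\alpha I/\|B\|$, with HODLR compression to rank $m$ on the balanced tree above every $s$ steps, produces an unbounded sequence.
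\end{theorem}

\subsection{Toeplitz-like Matrices}

Let $\zeta=e^{i\pi/N}$ and define
\[
u=N^{-1/2}(1,\dots,1)^T,\qquad v=N^{-1/2}(1,\zeta^{-1},\dots,\zeta^{1-N})^T .
\]
Then $Z_+u=u$, $Z_-v=\zeta v$ and $|u^*v|\ge2/\pi$. With the tridiagonal Toeplitz matrix $T=(7I+S)/8$, put
\begin{equation}\label{Btoep}
B=(I-vv^*)\,T\,(I-uu^*)+vu^* .
\end{equation}
We have $\rank(B-T)\le2$, so $\nu_d(B)\le6$. The matrix $B$ maps $u$ to $v$ and $u^\perp$ to $v^\perp$, and $\|B\|=1$. Since $\|T^{-1}-I\|\le1/3$, we have $|u^*T^{-1}v|\ge2/\pi-1/3>0.3$. On $v^\perp$ the inverse of $B$ is $T^{-1}-T^{-1}vu^*T^{-1}/(u^*T^{-1}v)$. It follows that $\|B^{-1}\|\le8$.

We start from $X_0=B^*$ and truncate $\nabla X$ to rank $m\ge1$ after each step. Every iterate has the form $Y+\xi uv^*$ with $u^*Y=0$ and $Yv=0$. A Newton step sends $\xi$ to $2\xi-\xi^2$, and initially $\xi=1$. The displacement is the direct sum of $\nabla Y$ and $\xi(1-\zeta)uv^*$. If the singular value $|1-\zeta|\le\pi/N$ is ever discarded, then $\xi=0$ from that step on, and all later iterates are singular. We assume that this never happens and derive a contradiction for $m\le c\log N$.

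Under this assumption all discarded singular values are at most $\pi/N$. At step $k$ there are $O(3^k)$ nonzero ones, because $\nu_d(\cN(X))\le3\nu_d(X)+6$ and truncation does not increase $\rank\nabla X$. By \eqref{invdisp}, an entry of $2E$ is a signed sum of entries of $\nabla E$, one from each row and each column. It is thus bounded by the sum of the singular values of $\nabla E$. So the compression at step $k$ changes every entry by at most $C3^k/N$.

Write $|E|=N\max_{i,j}|E_{ij}|$, and let $\|X\|_\diamond$ be the largest absolute row or column sum of $X$. This norm is submultiplicative, and
\[
\|E\|_\diamond\le|E|,\qquad |XE|,\ |EX|\le\|X\|_\diamond|E| .
\]
Let $P_k=f_{2^k}(T^2)T$ be the exact Newton iterates for $T$. From $\|T\|_\diamond\le1$ and $\|I-T^2\|_\diamond\le1/2$ we get $\|P_k\|_\diamond\le2$. Also $|B-T|\le4$. Expanding one Newton step, we find that $a_k=|\widetilde X_k-P_k|$ satisfies
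\[
a_0\le4,\qquad a_{k+1}\le C(1+a_k)^2+C3^k .
\]
Thus $b_k=\max(1+a_k,3^k)$ satisfies $b_{k+1}\le Cb_k^2$. With $t=2^k$, it follows that the matrix to be compressed at step $k$ differs from $P_k$ by at most $C^t/N$ in every entry.

We now bound the singular values of $\nabla P_k$ from below, for $2\le t\le N/8$. We have $P_k=p(S)$ with $p$ of degree $d=2t-1$. Let $c_j$ be the coefficients in \eqref{images}. For $2\le i\le d$ and $1\le j\le d-1$,
\[
(\nabla P_k)_{ij}=(P_k)_{i-1,j}-(P_k)_{i,j+1}=c_{i+j+1}-c_{i+j-1}.
\]
With its columns reversed, this submatrix is a triangular Toeplitz matrix of order $2t-2$. Put $\beta(w)=(1+14w+w^2)/16$. The symbol of the triangular matrix is
\[
-(1-w^2)\,w^d\,p\Big(\frac{w+w^{-1}}2\Big)\equiv\frac{(1-w^2)\,(w^2-\beta(w)^2)^t}{\beta(w)}\pmod{w^{2t}} .
\]
Since $\beta(0)\ne0$, the reciprocal of the right-hand side is analytic and bounded by $C^t$ on a fixed disc around the origin. By Cauchy's estimates the inverse of the triangular matrix has norm at most $C^t$. Hence all its singular values are at least $C^{-t}$.

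Finally, take the least $k\ge1$ with $2t-2\ge m$, so that $t\le2m$. The displacement to be truncated at step $k$ has at least $m$ singular values that are not smaller than $C^{-m}-C^m/N$. If $m\le c\log N$ with $c$ small enough, this exceeds $\pi/N$. The singular value $|1-\zeta|$ is then discarded, which is the required contradiction.

\begin{theorem}\label{toeplitz}
There is an absolute constant $c>0$ such that the following holds for all large $N$. The matrix \eqref{Btoep} is a Toeplitz matrix plus a matrix of rank at most two, and its condition number is at most $8$. For every $1\le m\le c\log N$, Newton's iteration started from $B^*$, with the displacement truncated to rank $m$ after each step, does not converge to $B^{-1}$.
\end{theorem}

The success of drastic truncation observed in \cite{PVWC} therefore cannot be guaranteed for all Toeplitz-like matrices under this scheme, even for well-conditioned ones.

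\section{Conclusions and Future Work}\label{concl}

The Newton iterates are discrete $\phi_1$-functions, and for this reason the compressed iteration converges globally with logarithmic ranks. For HODLR compression of positive definite matrices of order $\kappa^{o(1)}$, with $r\ge2$ and a damped starting point, we have located the critical rank up to the factor $(1+1/s)\,r/(r-1)$. For displacement compression with bounded rank and condition number we have found its order, $\log N$.

Several gaps remain. We have not determined the exact constant for $s=1$, for small $r$, or for the undamped starting point $I/\|B\|$. For ill-conditioned Toeplitz-like matrices we do not know whether the product $\log N\log2\kappa$ can be replaced by $\log(N\kappa)$. The analysis assumes exact arithmetic and a fixed truncation rank. It would be useful to extend it to rounding errors, and to bound the ranks produced by a fixed truncation tolerance, which is the strategy used in the experiment of \cite{G}.

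\end{document}
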